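# A Superlinear Lower Bound for Distributed Gaussian Learning over Time-varying Directed Graphs with Short Messages and Inexact Out-degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long $n$ agents that sample the same Gaussian distribution need in order to match the centralized mean squared error. Messages have $b\ge\log_2 n$ bits, the unknown directed graph changes but is strongly connected in every round, and out-degrees are known to within one. We prove that every algorithm needs $\Omega(n^{3/2}/(b\log n))$ rounds, in the worst case, to come within a factor $1+\gamma$ of the centralized error, where $\gamma>0$ is a small absolute constant. The bound allows names, shared randomness, coding and unlimited memory. A network coding scheme matches it up to logarithmic factors when $b$ is about $\sqrt n$, which is therefore the critical message length for a nearly linear transient. The same lower bound holds for all-to-all dissemination, even with exact out-degrees.

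## I. Introduction

Following Jadbabaie et al. [1], distributed learning algorithms let agents exchange compact beliefs in place of their data. For Gaussian observations on time-varying directed graphs, Nedić, Olshevsky and Uribe [2] reduced the belief to a mean and a precision. They bounded the bias after $k$ rounds by $O(1/k)$, with a constant that is exponential in the number $n$ of agents, and their simulations show a transient that grows with $n$. This raises the question of how long the transient must be for *any* algorithm with short messages.

As in [3], we compare each agent with an estimator that pools all observations. If every graph is strongly connected, information reaches everyone in $n$ rounds, so unlimited messages give a linear transient. With $O(\log n)$ bits per message, Kuhn, Lynch and Oshman [4] disseminate one value per agent in $O(n^2)$ rounds. With $b$ bits, the network coding of Haeupler and Karger [5] takes about $n+n^2/b^2$ rounds.

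Superlinear lower bounds are available for restricted models. They cover algorithms that forward data without combining them, against adaptive adversaries in [4], [6] and, for particular classes of such algorithms, against oblivious adversaries in [7]. There is also a bound for anonymous agents with one-bit messages [8]. For unrestricted algorithms, Kuhn and Oshman [9] proved that counting on directed graphs needs $\Omega(n/b)$ rounds. To our knowledge, no superlinear bound for aggregation or dissemination was known for unrestricted algorithms with names. Counting the bits that cross a cut cannot give one, because every cut carries at least $b$ bits in every round.

We prove such a bound. Suppose that $b\ge\log_2 n$ and that out-degrees are known to within one. Then coming within a factor $1+\gamma$ of the centralized error on all networks requires

$$kb\ \ge\ c\,n^{3/2}/\log n .$$

A variant of the scheme in [5] achieves $kb=O(n^{3/2}\log^2 n)$. Thus the least possible product of time and message length is $n^{3/2+o(1)}$, and a transient of $n^{1+o(1)}$ rounds is possible exactly when $b\ge n^{1/2-o(1)}$.

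The proof builds a random relay network that contains a path from input to output in every round but conveys very little information. Each relay hears some symbols that nobody else hears, among many that half of the relays hear, and it cannot tell them apart. Widely known data were used to obstruct forwarding in [7], and they confound Bayesian agents in [10]. The new step is a resampling lemma, which shows that no coding can overcome the obstruction.

Section II gives the model, the algorithm and the lower bound. Section III treats exact out-degrees and compares the result with earlier work on dissemination. Section IV lists open questions.

**Notation.** Superscripts index agents and subscripts index time. For a sequence $Z$ and an index set $Q$, we write $Z_Q=(Z_t)_{t\in Q}$. Entropy $H$, mutual information $I$ and divergence $D_{KL}$ are in nats. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n$ exceeds a sufficiently large absolute constant, $b\ge\log_2 n$, and $T=\lfloor n/20\rfloor$.

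## II. Problem Setup, Algorithm and Results

There are $n$ agents with distinct names in $\{1,\dots,2n\}$ and an unknown parameter $\theta\in[-1,1]^p$. We take $p=1$ unless stated otherwise. In round $t$, agent $i$ does the following, in order.

1. It observes $S_t^i\sim\mathcal N(\theta,I_p)$, independently over agents and rounds.
2. It is told a number $\bar d_t^i\in\{d_t^i,d_t^i+1\}$, where $d_t^i$ is its out-degree in a directed graph $\mathcal G_t$.
3. It broadcasts one message of $b$ bits.
4. It receives the names and messages of its in-neighbors in $\mathcal G_t$.

Every $\mathcal G_t$ is strongly connected. The names, graphs and reported degrees form the *network*, which is fixed in advance and unknown to the agents. Messages and estimates may be arbitrary measurable functions of the agent's name and history, of $n$ and the horizon $k$, and of a shared random string.

Let $\hat\theta_k^i$ be the estimate of agent $i$ after $k$ rounds, and define

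$$R(n,b,k)=\inf_{\text{algorithms}}\ \sup_{\text{networks},\,i,\,\theta}\ \frac{nk}{p}\,\mathbb E\|\hat\theta_k^i-\theta\|^2 .$$

For the mean $\bar S$ of all $nk$ observations, this normalized error equals one.

*Remark 1.* The model includes all algorithms that do not use out-degrees, as in [4], [5], [11]. The rule of [2] uses exact out-degrees, a case discussed in Section III.

We use the following algorithm as a benchmark. It adapts the coding scheme of [5] and has an integer parameter $1\le g\le\sqrt n$. Each agent starts with a *token* of $O(\log n)$ bits that contains its name.

- **Copy.** Split the possible names into $\lceil 2n/g\rceil$ groups of size at most $g$. For each group in turn, all agents broadcast for $g$ rounds the tokens of that group that they know.
- **Select.** Each agent cuts the unpublished tokens it knows into blocks of size $g$, with the last block possibly smaller. The shared string puts the block identifiers in a fresh random order. For $n$ rounds, each agent broadcasts the first $g$ identifiers it knows.
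- **Publish.** Each of the first $g$ blocks (all blocks, if there are fewer) is padded to a fixed length and prefixed with its own unit vector over $\mathbb F_2$. For $8n$ rounds, each agent broadcasts a uniformly random element of the span of the vectors it holds.

Copy is run once. Select and Publish are then repeated $\lceil104\,ng^{-2}\ln n\rceil$ times.

**Proposition 1.** *There is a constant $C$ such that, if $b\ge C\log n$ and*

$$D:=C\left(n\log n+\frac{n^2\log^3 n}{b^2}\right)\le k\le n^3,$$

*then $R(n,b,k)\le1+D/k$. The algorithm does not use out-degrees.*

*Proof.* Messages have $O(g\log n)$ bits, and we take the largest $g\le\sqrt n$ that fits. By strong connectivity, an item broadcast by all its holders gains a holder in each round, until everyone has it. Hence Copy gives each token at least $g$ holders, and Select ends in agreement.

For Publish we use the argument of [12]. Fix a nonzero binary vector $y$ of the prefix length, and consider the agents holding a vector whose prefix is not orthogonal to $y$. This set is nonempty. Until it is full, it grows in each round with probability at least $1/2$. By Hoeffding's inequality and a union bound over $y$, all agents reach full rank and decode, except with probability $2^ge^{-2n}$.

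Let $\mu_x\ge g$ be the number of holders of an unpublished token $x$, and put $\Phi=\sum_x\mu_x\le n^2$. Tokens with $\mu_x\ge\Phi/(2n)$ account for at least half of $\Phi$. For such a token, the total number of blocks is at most $n+\Phi/g\le3n\mu_x/g$. It is therefore selected with probability at least $1-e^{-g^2/(3n)}\ge g^2/(4n)$. So each repetition multiplies $\mathbb E\Phi$ by at most $1-g^2/(8n)$. With probability at least $1-n^{-10}$, all tokens are published within $D_0=O(n^2g^{-2}\log n)$ rounds.

Now let each token contain the mean of the agent's first $k-D_0$ observations, clipped to $[-n,n]$ and rounded to a multiple of $n^{-6}$. Run the algorithm in the last $D_0$ rounds. Each agent outputs the average of the tokens, projected onto $[-1,1]$. For $3D_0\le k\le n^3$, the normalized error is at most $k/(k-D_0)+O(n^{-4})\le1+3D_0/k$. ∎

The lower bound uses two standard inequalities.

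**Lemma 2** (variational inequality, [13, Ch. 4]). *If $P,P'$ are laws on a finite set and $\mathbb E_Pe^{\phi}\le1$, then $\mathbb E_{P'}\phi\le D_{KL}(P'\|P)$.*

**Lemma 3** (Marton [14]). *A law on $\{\pm1\}^T$ with divergence $K$ from the uniform law can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{TK/2}$.*

Our first step concerns causal functions of random bits, observed at a sparse random set of positions. It shows that, if the observation has small entropy, nearly all the bits at those same positions can be flipped without changing it.

**Lemma 4.** *Let $A$ be uniform on $\{0,1\}^N$. Let $J\subseteq\{1,\dots,N\}$ be independent of $A$ and contain each index independently with probability $\epsilon\le e^{-12}/8$. For arbitrary functions $f_t$, put*

$$M(A,J)=\big(f_t(A_{<t})\big)_{t\in J},\qquad \eta=H(M\mid J).$$

*Then one can construct $A'\in\{0,1\}^N$ from $(A,J)$ and independent randomness so that $M(A',J)=M(A,J)$ and*

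$$H(A'\mid J)\ge N\ln2-C\epsilon\eta,\qquad \mathbb E\,\big|\{t\in J:A'_t=A_t\}\big|\le C\epsilon\eta .$$

*Proof.* Define the following functions of $(A,J)$:

$$r_t=\mathbb P(A_t=1\mid J,M,A_{<t}),\quad \delta_t=(2r_t-1)^2,\quad U=\sum_{t\in J}\delta_t,\quad W=\sum_{t=1}^N\delta_t .$$

The components of $M$ with index at most $t$ are determined by $A_{<t}$. Hence $r_t$ depends on $J$ only through $J\cap\{t+1,\dots,N\}$.

Fix $A$ and reveal $J$ from the last index to the first. Then $\delta_t$ is known before we learn whether $t\in J$. Since $1+\epsilon(e^{12\delta}-1)\le\exp(e^{12}\epsilon\delta)$ for $\delta\in[0,1]$, we obtain

$$\mathbb EU=\epsilon\,\mathbb EW,\qquad \mathbb E\exp\big(12U-e^{12}\epsilon W\big)\le1. \tag{1}$$

Let $q_t=r_t$ if $A_t=1$, and $q_t=1-r_t$ otherwise. By Bayes' rule, $\prod_t 2q_t=1/\mathbb P(M\mid J)$. Given $(J,M,A_{<t})$, the mean of $(2q_t)^{-1/2}$ is

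$$\frac{\sqrt{r_t}+\sqrt{1-r_t}}{\sqrt2}=\left(\frac{1+\sqrt{1-\delta_t}}2\right)^{1/2}\le e^{-\delta_t/8}.$$

Revealing $A$ from the first index to the last therefore gives

$$\mathbb E\exp\big(W/8+\tfrac12\ln\mathbb P(M\mid J)\big)\le1. \tag{2}$$

By Jensen's inequality $\mathbb EW\le4\eta$, so $\mathbb EU\le4\epsilon\eta$.

Generate $A'$ one bit at a time. At index $t$, let

$$r'_t=\mathbb P(A_t=1\mid J,M,A_{<t}=A'_{<t}).$$

If $t\in J$ and $r'_t\in[1/4,3/4]$, call $t$ *forced* and set $A'_t=1-A_t$. Otherwise draw $A'_t$ afresh with mean $r'_t$. Each chosen bit has positive conditional probability, so $M(A',J)=M$. Write $\delta'_t,U',W'$ for the functions above evaluated at $(A',J)$.

Let $K=N\ln2-H(A'\mid J)$. This is the divergence of the law of $(A',J)$ from that of $(A,J)$. Given $(J,M,A_{<t},A'_{<t})$, the bit $A'_t$ has mean $1-r_t$ if $t$ is forced, and mean $r'_t$ otherwise. The chain rule, convexity of the divergence and the $\chi^2$ upper bound yield

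$$K\le\mathbb E\sum_{t\text{ forced}}\frac{(1-r_t-r'_t)^2}{r'_t(1-r'_t)}\le3\,\mathbb EU+3\,\mathbb EU'. \tag{3}$$

Applying Lemma 2 to (2), and then to (1), gives

$$\mathbb EW'\le8K+4\eta,\qquad 12\,\mathbb EU'\le K+e^{12}\epsilon\,\mathbb EW'\le2K+4e^{12}\epsilon\eta .$$

Substitution in (3) gives $K\le K/2+C\epsilon\eta$. Thus $K$ and $\mathbb EU'$ are both at most $C\epsilon\eta$. Finally, an index $t\in J$ with $A'_t=A_t$ is not forced, so $\delta'_t>1/4$. There are at most $4U'$ such indices. ∎

We now define the relay network. A *sieve* with parameters $(w,\rho)$ consists of $w\le T$ agents, called *relays*, and acts on a stream $Z=(Z_1,\dots,Z_T)$. Each symbol $Z_t$ is the name and message of an outside agent, so it has at most $3b$ bits. Put $u=\rho(w-1)$. The following coins are tossed independently in each round $t$.

- A uniformly random relay $V_t$ is the *speaker*. It hears $Z_t$, and its own name and message form the output symbol $Y_t$.
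- With probability $\rho$ the round is *loud*. In a loud round, each other relay hears $Z_t$ independently with probability $(u-1)/(2u)$.

A relay's message in round $t$ is an arbitrary fixed function of what it heard, and when, before round $t$.

**Lemma 5.** *There are constants $C_0$ and $C_1\ge3C_0$ with the following property. Let $\rho w\ge C_0$, and let $(X,Z)$ be independent of the sieve's coins. If $I(X;Z_Q)\le\alpha+\kappa|Q|$ for every set $Q$ of rounds, then for every $Q$,*

$$I(X;Y_Q)\le\alpha+\kappa\rho T+1+\frac{C_1b^2}{\rho w}\,|Q| .$$

*Proof.* Call round $t$ *relevant* for relay $v$ if it is loud or $V_t=v$. In a relevant round, let $A_t$ indicate whether $v$ hears $Z_t$. The events "relevant and heard" and "relevant and not heard" both have probability $(u+1)/(2w)$. Moreover,

$$\epsilon:=\mathbb P(V_t=v\mid A_t=1)=\frac2{u+1}\le\frac2{\rho w}.$$

For the analysis only, mark each relevant round with $A_t=0$ with probability $\epsilon$, independently over rounds and relays. Let $J^v$ consist of the marked rounds and the rounds with $V_t=v$. Each round belongs to $J^v$ with probability $2/w$. Given the set of relevant rounds, $(A,J^v)$ has the law required in Lemma 4, provided that $C_0=16e^{12}$.

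Let $L$ be the set of loud rounds, and let $\Xi=(L,(V_t)_t,(J^v)_v)$. Let $M^v$ list the messages of $v$ in the rounds $J^v\cap Q$. These variables determine $Y_Q$. Given $(Z,\Xi)$, the lists $M^v$ are independent of each other and of $X$. Hence

$$I(X;Y_Q)\le I(X;Z_L\mid\Xi)+\sum_vI(Z;M^v\mid\Xi,Z_L). \tag{4}$$

The first term is at most $\alpha+\kappa\rho T$, because $\Xi$ is independent of $(X,Z)$.

Fix $v$. Let $\mathcal T$ be its set of relevant rounds, and write $J=J^v$ and $J^c=\mathcal T\setminus J$. For each value of $(Z,\mathcal T)$, apply Lemma 4, with $f_t$ equal to the message of $v$ if $t\in Q$ and constant otherwise. The average of $\eta$ is at most $\bar\eta=2b|Q|/w$. Let $F=\{t\in J:A'_t=A_t\}$, so that $\mathbb E|F|\le C\epsilon\bar\eta$.

We can recompute $M^v$ by running $v$ with the hearing pattern $A'$. A round with $A'_t=1$ that is not loud has $V_t=v$, and so lies in $F$. Thus $M^v$ is a function of $(\Xi,Z_L,A'_{J^c},F,Z_F)$, and

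$$I(Z;M^v\mid\Xi,Z_L)\le\mathbb E|J^c|\ln2-H(A'_{J^c}\mid Z,\Xi)+H(F)+3b\,\mathbb E|F|. \tag{5}$$

The variable $\Xi$ determines $(\mathcal T,J,A_J)$. Given these and $Z$, the rest of $\Xi$ is independent of $A_{J^c}$, and hence of $A'$. Also, $(J,A_J,F,A'_{J^c})$ determines $A'$. Therefore

$$
\begin{aligned}
H(A'_{J^c}\mid Z,\Xi)&=H(A'_{J^c}\mid Z,\mathcal T,J,A_J)\\
&\ge H(A'\mid Z,\mathcal T,J)-\mathbb E|J|\ln2-H(F)\\
&\ge\mathbb E|J^c|\ln2-C\epsilon\bar\eta-H(F).
\end{aligned}
$$

A bit with mean $x$ has entropy at most $3x\ln n+2n^{-3}$, by comparison with a bit of mean $n^{-3}$. So $H(F)\le3b\,\mathbb E|F|+2Tn^{-3}$, and (5) is at most $Cb\epsilon\bar\eta+4Tn^{-3}$. Summing over the $w$ relays in (4) proves the claim. ∎

A *barrier of width $w$*, where $C_0\le w\le T$, is a cascade of $\ell$ independent sieves, each acting on the output of the previous one. Sieve $j$ has parameter $\rho_j=2^{j-\ell}$, and $\ell\le\log_2n$ is the largest integer with $\rho_1w\ge C_0$. In every round, the speakers form a directed path from the input to the output.

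**Lemma 6.** *If $(X,Z)$ is independent of the coins of a barrier with input $Z$ and output $Y$, then*

$$I(X;Y)\le Cb^2\,\frac Tw\log n .$$

*Proof.* Put $\kappa_j=C_1b^2/(\rho_jw)$ for $0\le j\le\ell$. Since $\rho_0w<C_0$, we have $\kappa_0\ge3b$, and so $I(X;Z_Q)\le\kappa_0|Q|$. Apply Lemma 5 to the sieves in order. Sieve $j$ replaces the slope $\kappa_{j-1}$ by $\kappa_j$ and adds $\kappa_{j-1}\rho_jT+1=2C_1b^2T/w+1$ to the constant term. At the end, take $Q$ to be all rounds and use $\kappa_\ell T=C_1b^2T/w$. ∎

Feedback could defeat a barrier by telling the relays which rounds were loud. We therefore delay all feedback by $T$ rounds and replace the barriers after every *epoch* of $T$ rounds. For a horizon $T\le k\le cn^2/\log n$, put

$$m=\lceil k/T\rceil,\qquad w=\lfloor T/(m\log_2n)\rfloor\ge C_0 .$$

Given sign vectors $\chi,\xi\in\{\pm1\}^T$, build a network for $m$ epochs as follows.

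- **Lines.** There are three fixed directed paths. The *left* and *right lines* have $2T$ agents each. The *public line* has $n-9T\ge T$ agents, the first of which is called $o$.
- **Sources.** Reserve $4T$ names $(h,s,s')$, with $1\le h\le T$ and $s,s'\in\{\pm1\}$. Agent $(h,s,s')$ sends to the first agent of the left line if $s=\chi_h$, and to the first agent of the right line if $s'=\xi_h$. If neither holds, the name is unused. There are thus exactly $3T$ sources.
- **Relays.** Each side has $T$ relays. In each epoch, a barrier of width $w$, made of relays not used before, leads from the last agent of that side's line to $o$. All barrier coins are independent of everything else.
- **Return edges.** The last agent of the public line sends to all sources and all relays.
- **Padding.** On each side, every relay and the last agent of the line also send to an initial segment of that line. In each round the segment is chosen to make the out-degree exactly $T$. It is nonempty because $w<T$.

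Each graph is strongly connected. Every agent outside the public line reaches a side line, and then $o$ through the speakers. In turn, $o$ reaches the whole public line, all sources and relays, and both side lines.

Sources have out-degree one or two and are told two. All other out-degrees are constant and are reported exactly. The use of two receivers with overlapping sets of sources follows [9].

Let $\Pi$ be everything that $o$ receives in the $m$ epochs, with all messages after round $k$ set to zero. Let $X$ consist of $\chi$ and, optionally, the inputs of the agents on the left line. Let $\Gamma$ consist of $\theta$, the shared string and all other inputs, including inputs drawn for the unused names.

**Lemma 7.** *Suppose that $T\le k\le cn^2/\log n$, and that $X$ and $\xi$ are independent given $\Gamma$. Then, for every algorithm, they are also independent given $(\Gamma,\Pi)$, and*

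$$\max\{I(X;\Pi\mid\Gamma),\ I(\xi;\Pi\mid\Gamma)\}\le C\left(\frac{kb\log n}{n}\right)^2 .$$

*Proof.* Fix $\Gamma$. Let $\Pi_j=(\Pi_j^L,\Pi_j^R)$ be the outputs of the two barriers in epoch $j$. The public line delays everything by at least $T$ rounds. Hence the messages of its last agent during epoch $j$ are functions of $\Pi_{<j}$. So are the messages that any source name would send.

Edges other than path edges enter the left line only at its first $T$ agents, so nothing they carry in epoch $j$ affects the left barrier in that epoch. The input of this barrier is therefore a function of $X$, $\Pi_{<j}$ and the left coins of earlier epochs. Its relays have constant reported degrees, and outside the barrier they hear only the public line. Given $\Pi_{<j}$, their messages are fixed functions of what they hear in the barrier. The same statements hold on the right.

By induction, the event that $\Pi_{\le j}$ takes a given value is the intersection of two events. One concerns $X$ and the left coins up to epoch $j$. The other concerns $\xi$ and the right coins up to epoch $j$. The two sides thus remain independent given $\Pi_{\le j}$, and later coins remain fresh. The chain rule and Lemma 6 now give

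$$I(X;\Pi\mid\Gamma)=\sum_{j=1}^mI(X;\Pi_j^L\mid\Gamma,\Pi_{<j})\le Cmb^2\,\frac Tw\log n\le Cm^2b^2\log^2n .$$

Since $m\le2k/T$, this is the stated bound. The argument for $\xi$ is identical. ∎

The last lemma says that an efficient estimate must be close to the pooled mean. We state it for every dimension $p$.

**Lemma 8.** *Let the coordinates of $\theta$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let the network be random and independent of $\theta$, the noise and the shared string. If an agent's estimate $\hat\theta\in[-1,1]^p$ satisfies*

$$\Delta^2:=\mathbb E\|\hat\theta-\bar S\|^2\ge\frac{\beta p}{nk},$$

*then its normalized error is at least $1+\beta/2-2\pi^2/(nk)$ for some fixed network and some $\theta$.*

*Proof.* Let $\varphi$ be the prior density and $\sigma^2=1/(nk)$. Condition on the network, the shared string and the $nk$ observations. The posterior density is proportional to $\varphi(\theta)\exp(-\|\theta-\bar S\|^2/(2\sigma^2))$. By integration by parts, $\theta-\bar S$ and $\sigma^2\nabla\ln\varphi(\theta)$ have the same posterior mean. Since $\mathbb E\|\nabla\ln\varphi\|^2=\pi^2p$, the Cauchy–Schwarz inequality gives

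$$\mathbb E\|\hat\theta-\theta\|^2\ge p\sigma^2+\Delta^2-2\pi\sigma^2\Delta\sqrt p\ge p\sigma^2+\Delta^2/2-2\pi^2\sigma^4p .$$

Some network and parameter attain at least this average. ∎

We can now prove the main result.

**Theorem 9.** *There are absolute constants $c,\gamma>0$ such that the following holds for a scalar parameter and out-degrees known to within one. If $n$ is sufficiently large, $b\ge\log_2n$ and*

$$kb\le c\,n^{3/2}/\log n,$$

*then $R(n,b,k)>1+\gamma$.*

*Proof.* We may assume that estimates lie in $[-1,1]$. By Lemma 8, it suffices to find a random network on which $\Delta^2\ge\beta/(nk)$ for an absolute constant $\beta>0$.

If $k<T$, take a fixed directed cycle. An agent's estimate then depends on the observations of at most $n/2$ agents, so $\Delta^2\ge1/(2nk)$.

If $k\ge T$, take the network above with independent uniform $\chi,\xi$, and consider agent $o$. Its estimate is a function of $(\Gamma,\Pi)$, where $X=\chi$. Hence

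$$n^2\Delta^2\ge\mathbb E\operatorname{Var}(n\bar S\mid\Gamma,\Pi). \tag{6}$$

We bound this variance by an argument in the spirit of the gap-Hamming lower bounds [15], [16].

Let $z_h(s,s')$ be the mean of the $k$ observations of the name $(h,s,s')$. The sources with index $h$ contribute

$$\sum_{s,s'}z_h(s,s')-z_h(-\chi_h,-\xi_h)$$

to $n\bar S$. Given $\Gamma$, therefore, $n\bar S$ equals $-\sum_h\zeta_h\chi_h\xi_h$ plus a function of $\chi$ plus a function of $\xi$, where

$$\zeta_h=\tfrac14\sum_{s,s'}ss'z_h(s,s').$$

The $\zeta_h$ are independent with law $\mathcal N(0,1/(4k))$.

Let $\Lambda=\operatorname{diag}(\zeta)$, and let $\Sigma_\chi,\Sigma_\xi$ be the covariance matrices of $\chi,\xi$ given $(\Gamma,\Pi)$. By Lemma 7, the two vectors are conditionally independent. The bilinear form in the centered vectors is then orthogonal to all functions of either vector alone, so

$$\operatorname{Var}(n\bar S\mid\Gamma,\Pi)\ge\operatorname{Tr}(\Lambda\Sigma_\chi\Lambda\Sigma_\xi). \tag{7}$$

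For small $c$, Lemma 7 bounds both mutual informations by $2^{-18}T$. A standard Gaussian exceeds one in absolute value with probability greater than $0.3$. By Markov's inequality and the law of large numbers, the following two facts hold together with probability at least $1/2$:

- the conditional laws of $\chi$ and $\xi$ each have divergence at most $2^{-15}T$ from the uniform law;
- at least $T/4$ indices satisfy $\zeta_h^2\ge1/(4k)$.

Fix such a value of $(\Gamma,\Pi)$. Lemma 3 couples $\chi$ with a uniform vector $\tilde\chi$ so that $\mathbb E\|\chi-\tilde\chi\|^2\le T/64$. Suppose that $\Sigma_\chi$ has $j$ eigenvalues below $1/4$, and let $P$ project onto their eigenspace. By the triangle inequality,

$$\sqrt j\le\big(\mathbb E\|P(\tilde\chi-\mathbb E\chi)\|^2\big)^{1/2}\le\sqrt j/2+\sqrt T/8,$$

so $j\le T/16$. The same holds for $\xi$.

Thus $\Sigma_\chi\succeq P_1/4$ and $\Sigma_\xi\succeq P_2/4$ for orthogonal projections $P_1,P_2$ of corank at most $T/16$. The matrix $\Lambda-P_1\Lambda P_2$ has rank at most $T/8$. By the Eckart–Young theorem, $\|P_1\Lambda P_2\|_F^2$ is at least the sum of the $\zeta_h^2$ with the $\lfloor T/8\rfloor$ largest removed. Consequently,

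$$\operatorname{Tr}(\Lambda\Sigma_\chi\Lambda\Sigma_\xi)\ge\frac1{16}\|P_1\Lambda P_2\|_F^2\ge\frac1{16}\cdot\frac T8\cdot\frac1{4k}.$$

With (6) and (7), this gives $\Delta^2\ge T/(1024\,n^2k)$, as required. ∎

*Remark 2.* Take $b=C\sqrt n\log n$ and $k=C\gamma^{-1}n\log n$ in Proposition 1. Together with Theorem 9, this shows that the least $kb$ with $b\ge\log_2n$ and $R(n,b,k)\le1+\gamma$ lies between $cn^{3/2}/\log n$ and $Cn^{3/2}\log^2n$. It also shows that this accuracy is attainable in $n^{1+o(1)}$ rounds exactly when $b\ge n^{1/2-o(1)}$.

## III. Exact Out-degrees for All Agents

Inexact out-degrees enter the construction only at the sources. They are needed there, since a source that knew its out-degree could split its data between the two lines, as in [2]. The barriers work with exact out-degrees, and they give the following two bounds.

**Theorem 10.** *Suppose that out-degrees are reported exactly, $n$ is sufficiently large and $b\ge\log_2n$. There are absolute constants $c,\gamma>0$ such that:*

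1. *If $\theta$ has dimension $p\le n^2$ and $kb\le cn\sqrt p/\log n$, then every algorithm has normalized error greater than $1+\gamma$ for some network, agent and parameter.*
2. *Suppose that each agent holds one input bit. If an algorithm lets all agents learn all the bits in $k$ rounds, with probability at least $1/2$ for every network and input, then $kb\ge cn^{3/2}/\log n$.*

*Proof.* For $k<T$, a directed cycle settles both parts, because no agent hears from more than half of the agents. For $k\ge T$, use the network of Lemma 7 with $\chi$ and $\xi$ constant. All out-degrees are then constant and can be reported exactly.

For part 1, let $X$ contain the observations of the left line, and let $G$ be the sum of their noise vectors over the first $k$ rounds. Then $G\sim\mathcal N(0,2TkI_p)$ is independent of $\Gamma$, and $nk\bar S-G$ is a function of $\Gamma$. For small $c$, Lemma 7 gives $I(G;\Pi\mid\Gamma)\le p$. Gaussians maximize differential entropy at a given second moment. Hence every function of $(\Gamma,\Pi)$ estimates $G$ with mean squared error at least $2Tkp\,e^{-2}$. It follows that $\Delta^2\ge2Te^{-2}p/(n^2k)$ for agent $o$, and Lemma 8 applies.

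For part 2, let $X$ contain the $2T$ bits of the left line, chosen uniformly at random. Fano's inequality gives $I(X;\Pi\mid\Gamma)\ge(T-1)\ln2$. This contradicts Lemma 7 if $kb<cn^{3/2}/\log n$ with $c$ small. ∎

In part 1, arguments based on distances and cut capacities give only $k=\Omega(n+p/b)$. For $p=n$ and $b=O(\log n)$, the theorem raises this to $\Omega(n^{3/2}/\log^2n)$.

Part 2 is the all-to-all dissemination problem of [4], on directed graphs. The nearly quadratic bound of [6] requires that data be forwarded unchanged and that the graphs react to the algorithm's random choices. The exponent $3/2$ appears in [7] for one particular forwarding algorithm. Both of those results hold on undirected graphs. Ours needs directed edges, but it covers all algorithms with a graph sequence fixed in advance. In particular, it shows that the message length of about $\sqrt n$ at which the scheme of [5] runs in nearly linear time is optimal on directed graphs, up to logarithmic factors.

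## IV. Conclusions

On time-varying directed graphs with inexact out-degrees, strong connectivity in every round does not allow short messages to reach centralized accuracy in linear time. For a sufficiently small fixed relative excess error, the least product of time and message length is $n^{3/2}$, and the critical message length is $\sqrt n$, both up to logarithmic factors.

Three questions remain open. For $b=\Theta(\log n)$, the optimal transient lies between $n^{3/2}$ and $n^2$, up to logarithmic factors. We do not know whether exact out-degrees allow a nearly linear transient for a scalar parameter with such messages. Finally, the barriers rely on delayed feedback, so undirected graphs will need a different argument.

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[2] A. Nedić, A. Olshevsky and C. A. Uribe, "Distributed Gaussian learning over time-varying directed graphs," arXiv preprint, December 2016.

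[3] G. Biau, K. Bleakley and B. Cadre, "The statistical performance of collaborative inference," *Journal of Machine Learning Research*, vol. 17, 2016.

[4] F. Kuhn, N. Lynch and R. Oshman, "Distributed computation in dynamic networks," *Proc. STOC*, 2010.

[5] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," *Proc. PODC*, 2011.

[6] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun and E. Viola, "On the complexity of information spreading in dynamic networks," *Proc. SODA*, 2013.

[7] J. Augustine, C. Avin, M. Liaee, G. Pandurangan and R. Rajaraman, "Information spreading in dynamic networks under oblivious adversaries," *Proc. DISC*, 2016.

[8] T. Blanc, G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358, 2026.

[9] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," *Proc. DISC*, 2011.

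[10] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

[11] L. Liang, Y. Song and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[12] B. Haeupler, "Analyzing network coding gossip made easy," *Proc. STOC*, 2011.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, vol. 32, 1986.

[15] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM Journal on Computing*, vol. 41, 2012.

[16] T. Vidick, "A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem," *Chicago Journal of Theoretical Computer Science*, 2012.
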